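# Training Infinitely Deep Transformers from an Arbitrary Initial Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Barboni, Furuya, de Hoop and Peyré showed that gradient flow trains an infinitely deep mean-field transformer to zero risk if a tangent kernel is positive at initialization and the initial risk is small. We prove linear convergence to zero risk without the smallness assumption, for the same attention-only model and the same unregularized dynamics.

Our first theorem allows arbitrary bounded query and value matrices at initialization, including FixUp. It applies with high probability to Gaussian query biases of large variance whenever the support functions of the token distributions are linearly independent modulo linear functions. This holds for generic token sets in dimension at least two.

Our second theorem identifies the exact condition on the data. We construct a data-independent random family of initializations, indexed by a gain, from which gradient flow fits every choice of targets if and only if the token distributions are pairwise distinct and none is a Dirac mass. The gain need only be logarithmic in the initial risk. Both theorems cover a continuum of tokens, where the eigenvalue in the earlier theorem vanishes.

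## 1 Introduction

A transformer [19] usually starts training far from its targets. Convergence guarantees for its infinitely deep, unregularized limit instead assume that it starts very close to them. The difficulty is that attention moves every token of a context, so a long training trajectory can deform the features on which the gradient depends. We exhibit two regimes in which contexts travel arbitrarily far while keeping their shape, and prove global convergence in both.

### 1.1 Previous Works

**Mean Field over Tokens, Heads and Layers.** Barboni, Furuya, de Hoop and Peyré [2] combined the description of tokens by measures [17] with the conditional Wasserstein gradient flows of [4]. Their Theorem 4 gives linear convergence on $N$ samples when
$$\mathcal L(\rho_0)<CN^{-3}\lambda_0^3,$$
where $\lambda_0$ is the depth-averaged least eigenvalue of a tangent kernel. At the FixUp initialization $V=0$ [21], they relate injectivity of this kernel to *weak independence*: linear independence, modulo affine functions, of the cumulant generating functions of the contexts. Herty and Liu [12] later obtained another local theorem, and they list global convergence of deep transformers as an open problem.

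**Global Results for Transformers.** Gao et al. [8], with weight decay, and Petit, Poon and Peyré [14], for shallow models, study optimality under the assumption that the flow converges. Han [11] needs no small initial risk, but adds moment constraints and sufficiently strong entropic regularization. The limit then minimizes a free energy. Linear rates for finite architectures with finitely many tokens are proved in [15, 18, 20] under conditions on dimensions and initialization. Even linear residual networks can fail to converge from the identity [5].

**Interpolation by Attention.** The existence of interpolating parameters is studied in [1, 9, 13]. Two ideas in Section 4 have precedents there. Geshkovski, Rigollet and Ruiz-Balet [9] use averaging heads to pull supports apart. Marcotte and Bruna [13] separate finite sequences by a short random attention flow, using analyticity. These works do not address gradient training.

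**Polyak–Łojasiewicz Inequalities.** Our convergence criterion is a version of the standard path-length argument [3, 7]. In Section 3 we use it with a gradient bound that decays non-integrably with distance, as in Hadamard's global inversion theorem [10]. Section 4 builds on lazy training [6], with the amplification produced inside the network by trainable heads.

### 1.2 Our Contributions

**Global Convergence with Large Query Biases (Section 3):** Theorem 1 gives an explicit linear rate for any initial risk and any bounded query and value matrices. It requires the biases to concentrate attention and an $N\times N$ covariance matrix to be positive definite. Its constants do not depend on the number of tokens. Corollary 1 verifies these hypotheses for Gaussian biases.

**A Necessary and Sufficient Condition (Section 4):** Theorem 2 removes the small-risk assumption and replaces weak independence by the condition that the contexts be distinct and not Dirac masses. If this condition fails, some targets cannot be fitted by any parameters. The theorem covers the translated and convolved contexts listed as negative examples in [2].

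In both results, one scale parameter of the initialization must exceed a threshold that depends on the dataset. All parameters are trained. We do not claim convergence from every initialization.

**Notations.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for supremum and operator norms, and $\operatorname{Lip}$ for the Lipschitz seminorm. Vectors are identified with constant maps. The set of compactly supported probability measures is $\mathcal P_c$, and $f_\#\mu$ is a pushforward.

## 2 Training mean-field models of Transformers

### 2.1 Mean-field Attention layers

We use the model of [2]. For $\mu\in\mathcal P_c(\mathbb R^d)$, let $g_\mu(\xi)=\log\int e^{\langle\xi,y\rangle}d\mu(y)$. A head
$$\theta=(Q,q,V)\in\Theta=\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R^{d\times d}$$
sends a token $x$ to the softmax average $V\nabla g_\mu(Qx+q)$.

The inputs are contexts $\mu^j\in\mathcal P_c(\mathbb R^d)$ and query tokens $x^j$, for $1\le j\le N$. Put $g_j=g_{\mu^j}$ and $S^j=\operatorname{Supp}\mu^j\cup\{x^j\}$, and fix $B>0$ such that $|y|\le B$ on every $S^j$. We omit $j$ when considering one sample.

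For $\Lambda\in C^0(S,\mathbb R^d)$, let $\mathbb E_\xi$ and $\operatorname{Cov}_\xi$ refer to the probability measure proportional to $e^{\langle\xi,\Lambda(y)\rangle}d\mu(y)$. Set $m(\Lambda,\xi)=\mathbb E_\xi\Lambda=\nabla g_{\Lambda_\#\mu}(\xi)$. Then
$$\Sigma:=D_\xi m=\operatorname{Cov}_\xi(\Lambda,\Lambda),\qquad D_\Lambda m\,h=\mathbb E_\xi h+\operatorname{Cov}_\xi(\Lambda,\langle\xi,h\rangle).\tag{1}$$
With $\xi_x=Q\Lambda(x)+q$, the attention map and its differentials are
$$\begin{aligned}
\mathcal A_\theta(\Lambda)(x)&=Vm(\Lambda,\xi_x),\\
(D_\Lambda\mathcal A_\theta(\Lambda)h)(x)&=VD_\Lambda m(\Lambda,\xi_x)h+V\Sigma(\Lambda,\xi_x)Qh(x),\\
(D_\theta\mathcal A_\theta(\Lambda)\theta')(x)&=V'm(\Lambda,\xi_x)+V\Sigma(\Lambda,\xi_x)(Q'\Lambda(x)+q').
\end{aligned}\tag{2}$$
We will repeatedly use the equivariance
$$m(\Lambda+c,\xi)=m(\Lambda,\xi)+c\qquad(c\in\mathbb R^d).\tag{3}$$

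### 2.2 Risk and gradient flow

A parameterization $\rho\in\mathcal P_2^{\rm Leb}$ is a probability measure on $[0,1]\times\Theta$ with finite second moment and uniform first marginal. Its flow-map solves
$$\dot\Lambda(s)=\int\mathcal A_\theta(\Lambda(s))\,d\rho(\theta|s),\qquad\Lambda(0)=\mathrm{Id}.$$
Grönwall's lemma gives
$$\|\Lambda(s)\|\le Be^{\int|V|d\rho}.\tag{4}$$
The tokens follow the velocity field $x\mapsto\int Vm(\Lambda(s),Qx+q)\,d\rho(\theta|s)$, which does not depend on the choice of query token. Its Lipschitz constant is at most $\|\Lambda(s)\|^2\int|V||Q|\,d\rho(\theta|s)$. This is integrable in $s$, so the flow is injective on $\mathbb R^d$.

The risk is
$$\mathcal L(\rho)=\frac1N\sum_j\ell^j(\Lambda^j(1,x^j)).$$
Throughout, the losses are smooth and nonnegative, with $|\nabla\ell^j|^2\ge2\ell^j$. The main example is $\ell^j(x)=\frac12|x-y^j|^2$. Write
$$p^j=\nabla\ell^j(\Lambda^j(1,x^j)),\qquad|p|_N^2=\frac1N\sum_j|p^j|^2\ge2\mathcal L(\rho).$$
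Let $U^j(s',s)$ be the propagator of $\dot h=\int D_\Lambda\mathcal A^j_\theta(\Lambda^j(s))h\,d\rho(\theta|s)$. The gradient field of [2] is given by
$$\langle\nabla\mathcal L[\rho](s,\theta),\theta'\rangle=\frac1N\sum_j\Big\langle p^j,\big[U^j(1,s)D_\theta\mathcal A^j_\theta(\Lambda^j(s))\theta'\big](x^j)\Big\rangle.\tag{5}$$

We use the following facts from [2, Theorems 1 and 3, Appendix A]. The risk is continuous for the layerwise Wasserstein distance $\mathcal W_2^{\rm COT}$. For compactly supported $\rho_0$, the equation $\partial_t\rho_t=\operatorname{div}_\theta(\rho_t\nabla\mathcal L[\rho_t])$ has a unique global solution. It is $\rho_t=(s,\vartheta_t)_\#\rho_0$, where
$$\partial_t\vartheta_t=-\nabla\mathcal L[\rho_t](s,\vartheta_t),\qquad\vartheta_0(s,\theta)=\theta.$$
The field has linear growth in $\theta$, locally uniformly in $t$, and
$$\tfrac d{dt}\mathcal L(\rho_t)=-\|\nabla\mathcal L[\rho_t]\|_{L^2(\rho_t)}^2.$$

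We say that the flow *converges at rate* $\gamma>0$ if $\mathcal L(\rho_t)\le e^{-\gamma t}\mathcal L(\rho_0)$ for all $t\ge0$ and $\rho_t$ converges in $\mathcal W_2^{\rm COT}$. The limit then has zero risk.

### 2.3 A convergence criterion

An *$\eta$-displacement* of $\rho_0$ is a measure $\rho=(s,\vartheta)_\#\rho_0$ with $|\vartheta(s,\theta)-\theta|\le\eta$ almost everywhere. Its *size* is $D=\|\vartheta-\theta\|_{L^2(\rho_0)}$.

**Lemma 1.** *Let $\rho_0$ be compactly supported, with $\mathcal L(\rho_0)\le L_0$. Let $\omega\ge0$ be continuous and nonincreasing, and suppose that $R,b,\eta$ satisfy*
$$\int_0^R\omega=\sqrt{2L_0},\qquad\omega(R)>0,\qquad\frac{bR}{\omega(R)}<\eta.$$
*Assume that every $\eta$-displacement $\rho$, of size $D$, satisfies:*

1. $\|\nabla\mathcal L[\rho]\|_{L^2(\rho)}\ge\omega(D)|p|_N$;
2. $\|\nabla\mathcal L[\rho]\|_{L^\infty(\rho)}\le b|p|_N$ *if $D\le R$.*

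*Then the gradient flow converges at rate $2\omega(R)^2$.*

*Proof.* The quantity $\|\vartheta_t-\vartheta_0\|_{L^\infty}$ is continuous in $t$. Let $T\le\infty$ be the first time it reaches $\eta$. The size of the displacement is at most the path length $J(t)=\int_0^t\|\nabla\mathcal L\|_{L^2}$. For $t<T$, as long as the risk is positive,
$$-\frac d{dt}\sqrt{2\mathcal L}=\frac{\dot J^2}{\sqrt{2\mathcal L}}\ge\omega(J)\dot J.$$
If the risk vanishes, the flow stops. Hence $J\le R$ on $[0,T)$, and assumption 1 gives
$$\dot{\mathcal L}\le-2\omega(R)^2\mathcal L,\qquad\int_0^T|p|_N\,dt\le\frac R{\omega(R)}.$$
By assumption 2, heads move by at most $bR/\omega(R)<\eta$, so $T=\infty$. Finally, $\vartheta_t$ has finite length in $L^2(\rho_0)$ and therefore converges. ∎

For comparison, we first recover the local theory. The number $\lambda_0$ of [2] is the integral over $s$ of the infimum of
$$\int\Big|\sum_j\int d\mathfrak m^j(x)\otimes m^j\big(\Lambda^j(s),Q\Lambda^j(s,x)+q\big)\Big|^2d\rho_0(\theta|s)\tag{6}$$
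over vector measures $\mathfrak m^j$ on $S^j$ with $\sum_j\|\mathfrak m^j\|_{\rm TV}^2=1$. For bounded initializations, a standard argument replaces the threshold $(\lambda_0/N)^3$ by $(\lambda_0/N)^2$.

**Proposition 1.** *Suppose $|\theta|\le K$ on the support of $\rho_0$. Let $\sigma_0$ be the least singular value of the linear map $p\mapsto\nabla\mathcal L[\rho_0]$ defined by (5), for the norms $|\cdot|_N$ and $L^2(\rho_0)$. There is $c=c(B,K)>0$ such that $\sigma_0^2\ge c\lambda_0/N$, and the flow converges at rate $\sigma_0^2/2$ whenever $\mathcal L(\rho_0)<c\sigma_0^4$.*

*Proof.* The propagators have bounded inverses. Inserting $\mathfrak m^j=U^j(1,s)^*(p^j\delta_{x^j})$ in (6) gives the first claim. For a $1$-displacement of size $D$, Grönwall's lemma shows that $\Lambda^j$ and $U^j$ change by at most $CD$. The same then holds for the map (5), pulled back to $L^2(\rho_0)$. Apply Lemma 1 with $L_0=\mathcal L(\rho_0)$, $\eta=1$, $b=C$ and $\omega(D)=(\sigma_0-CD)_+$. For small $c$, we have $\omega(R)\ge\sigma_0/2$ and $bR/\omega(R)\le4C\sqrt{2L_0}/\sigma_0^2<1$. ∎

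**Remark 1.** If some $S^j$ is infinite, then $\lambda_0=0$. Indeed, take $y_n\to y$ in $S^j$ with $y_n\ne y$, and $\mathfrak m^j=\frac12e(\delta_{y_n}-\delta_y)$ with $|e|=1$. Then (6) tends to zero by dominated convergence. Thus [2, Theorem 4] applies only to finite token sets, even when the kernel is injective. With $H$ heads and $n=\sum_j\#S^j$, a rank count in (6) shows that it also requires $Hd\ge n$.

## 3 Global convergence with large query biases

### 3.1 Convergence for sharp biases

Let $d\mu_q(y)=e^{\langle q,y\rangle-g_\mu(q)}d\mu(y)$.

**Definition 1.** A bias $q$ is *$r$-sharp* if $|q|\le r^{11/4}$ and, for every $j$,
$$\iint e^{r|y-y'|}\,d\mu^j_q(y)\,d\mu^j_q(y')\le6.$$

For a probability measure $\pi$ on biases, define the $N\times N$ matrix
$$G[\pi]_{ij}=\int\Big\langle\nabla g_i-\int\nabla g_i\,d\pi,\ \nabla g_j-\int\nabla g_j\,d\pi\Big\rangle\,d\pi.$$

**Theorem 1.** *For all $K,L_0\ge0$ and $\lambda>0$, there is $r_0=r_0(B,K,L_0,\lambda/N)$ with the following property. Let $r\ge r_0$, and let $\rho_0\in\mathcal P_2^{\rm Leb}$ satisfy $\mathcal L(\rho_0)\le L_0$. Assume that:*

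- *almost every head has $|Q|,|V|\le K$ and an $r$-sharp bias;*
- *for almost every $s$, the bias marginal $\pi_s$ of $\rho_0(\cdot|s)$ satisfies $G[\pi_s]\succeq\lambda I$.*

*Then the gradient flow from $\rho_0$ converges at rate*
$$\gamma=\frac{2\lambda}{9N(1+K)^2}\exp\Big(-6\sqrt{2NL_0/\lambda}\Big).$$

Sharp heads act almost as rigid translations of each context. The following lemma, proved in Appendix A.1, expresses this at the level of gradients. Put
$$A(s)=\int V\,d\rho(\theta|s),\qquad z^j(s)=\Lambda^j(s,x^j)-x^j,$$
and let $\Phi(s)$ be the propagator of $\dot v=Av$ from $s$ to $1$.

**Lemma 2.** *Fix $\eta>0$, and suppose that $\rho_0$ satisfies the first listed assumption of Theorem 1. There are $r_1$ and $C_\eta$, depending only on $B,K,\eta$, such that the following holds for $r\ge r_1$ and every $\eta$-displacement. For almost every $(s,\theta_0)$, with initial bias $q_0$,*
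$$\big|\nabla\mathcal L[\rho](s,\vartheta(s,\theta_0))-(0,0,W(s,q_0))\big|\le C_\eta r^{-1/4}|p|_N,$$
*where*
$$W(s,q_0)=\frac1N\sum_j\Phi(s)^\top p^j\,\big(z^j(s)+\nabla g_j(q_0)\big)^\top.$$

*Proof of Theorem 1.* Set $\sigma=\sqrt{\lambda/N}$ and
$$\omega(D)=\frac{\sigma}{3(1+K+D)},\qquad\bar R=(1+K)e^{3\sqrt{2L_0}/\sigma},\qquad R=\bar R-1-K.$$
Then $\int_0^R\omega=\sqrt{2L_0}$. Let $b=3Be^{2\bar R}+1$ and $\eta=1+bR/\omega(R)$. None of these numbers depends on $r$. Choose $r_0\ge r_1$ so that
$$C_\eta r_0^{-1/4}\le\min\Big\{1,\ \Big(\frac1e-\frac13\Big)\frac{\sigma}{1+K+\eta}\Big\}.\tag{7}$$

Consider an $\eta$-displacement of size $D$, so that $\|V\|_{L^2(\rho)}\le K+D$. The second moment of $W(s,\cdot)$ under $\pi_s$ is at least its variance, in which the translations $z^j$ cancel. Therefore
$$\int|W(s,q_0)|^2d\pi_s\ge\frac1{N^2}\sum_{i,j}G[\pi_s]_{ij}\langle\Phi(s)^\top p^i,\Phi(s)^\top p^j\rangle\ge\frac\lambda{N^2}\sum_j|\Phi(s)^\top p^j|^2.$$
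If $1-s\le(1+K+D)^{-2}$, Cauchy–Schwarz gives $\int_s^1\|A\|\le\sqrt{1-s}\,(K+D)\le1$. Hence $|\Phi(s)^\top p^j|\ge e^{-1}|p^j|$. Integrating over these last layers yields
$$\|W\|_{L^2(\rho_0)}\ge\frac{\sigma}{e(1+K+D)}|p|_N.$$
Since $D\le\eta$, Lemma 2 and (7) give assumption 1 of Lemma 1.

If $D\le R$, then $\|\Phi(s)\|\le e^{\bar R}$, and (4) gives $|z^j+\nabla g_j|\le3Be^{\bar R}$. Lemma 2 and (7) then give assumption 2. The resulting rate is $2\omega(R)^2=\gamma$. ∎

### 3.2 Gaussian biases

Let $g_j^\infty(q)=\max_{y\in\operatorname{Supp}\mu^j}\langle q,y\rangle$ be the support function of the $j$-th context. We say that the contexts have *independent hulls* if no nontrivial linear combination of the $g_j^\infty$ is linear. This implies weak independence, because $g_j(\beta q)/\beta\to g_j^\infty(q)$ as $\beta\to\infty$.

Define $G_\infty$ as $G[\mathcal N(0,I)]$ with each $g_j$ replaced by $g_j^\infty$, and let $\lambda_\infty$ be its least eigenvalue. A Lipschitz function with almost everywhere constant gradient is affine. Thus the hulls are independent exactly when $\lambda_\infty>0$.

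**Corollary 1.** *Suppose the hulls are independent. Fix the losses and $K\ge0$. There are $\beta_0,\gamma>0$ such that the following holds for $\beta\ge\beta_0$ and $H\ge2$. Draw $q_1,\dots,q_H$ independently from $\pi_\beta=\mathcal N(0,\beta^2I)$. With probability at least*
$$1-2N^2\exp\Big(-\frac{H\lambda_\infty^2}{2^{11}N^2B^4}\Big)-H(d+Nd^2B)\beta^{-1/5},$$
*the gradient flow converges at rate $\gamma$ from every initialization*
$$\rho_0(\cdot|s)=\frac1H\sum_{k=1}^H\delta_{(Q_k(s),\,q_k,\,V_k(s))}$$
*with measurable $Q_k,V_k$ bounded by $K$.*

*The same conclusion holds deterministically at infinite width if $|Q|,|V|\le K$ and each bias marginal is $\pi_\beta$ conditioned on being $\beta^{2/5}$-sharp.*

Choosing first $H$ and then $\beta$ makes the probability arbitrarily close to one. The required number of heads depends on neither the targets nor the number of tokens, once $N$, $B$ and $\lambda_\infty$ are given.

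*Proof.* By (4), the initial risk is at most $L_0=\max_j\max_{|x|\le Be^K}\ell^j(x)$, for every $\beta$.

If finite convex functions converge pointwise, their gradients converge wherever the limit is differentiable [16, Theorem 24.5]. Hence $\nabla g_j(\beta q)\to\nabla g_j^\infty(q)$ almost everywhere. By dominated convergence, $G[\pi_\beta]\succeq\frac34\lambda_\infty I$ for large $\beta$.

For the empirical bias law $\hat\pi$,
$$G[\hat\pi]_{ij}=\frac1{2H^2}\sum_{k,l}\langle\nabla g_i(q_k)-\nabla g_i(q_l),\nabla g_j(q_k)-\nabla g_j(q_l)\rangle.$$
Its expectation is $(1-1/H)G[\pi_\beta]\succeq\frac38\lambda_\infty I$. Changing one bias changes an entry by at most $8B^2/H$. By McDiarmid's inequality, an entry deviates from its mean by more than $t$ with probability at most $2e^{-Ht^2/(32B^4)}$. Taking $t=\lambda_\infty/(8N)$ and a union bound gives $G[\hat\pi]\succeq\frac14\lambda_\infty I$, with the first stated failure probability.

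Lemma 3 below gives the second failure probability. Apply Theorem 1 with $r=\beta^{2/5}$ and $\lambda=\lambda_\infty/4$. For the last assertion, Lemma 3 shows that conditioning changes $\pi_\beta$ by $o(1)$ in total variation, so it changes $G$ by $o(1)$. ∎

**Lemma 3.** *For arbitrary contexts, a bias drawn from $\pi_\beta$ is $\beta^{2/5}$-sharp with probability at least $1-(d+Nd^2B)\beta^{-1/5}$.*

*Proof.* Put $r=\beta^{2/5}$. Markov's inequality gives $\mathbb P(|q|>r^{11/4})\le d\beta^{-1/5}$.

Fix a context, put $T=rd$, and define, for each coordinate vector $e_i$,
$$\Delta_i=g(q+Te_i)+g(q-Te_i)-2g(q)=\int_{-T}^T(T-|t|)\,\partial_{ii}g(q+te_i)\,dt\ge0.$$
Gaussian integration by parts gives
$$\mathbb E\,\partial_{ii}g(q+te_i)=\beta^{-2}\,\mathbb E\big[\langle q,e_i\rangle\,\partial_ig(q+te_i)\big]\le B/\beta.$$
Thus $\bar\Delta=\frac1d\sum_i\Delta_i$ exceeds $1$ with probability at most $d^2B\beta^{-1/5}$.

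For fixed $q$, let $Z$ be the difference of two independent samples of $\mu_q$. Then $\mathbb Ee^{\pm TZ_i}=e^{\Delta_i}$. If $\bar\Delta\le1$, Hölder's inequality gives
$$\mathbb Ee^{r|Z|}\le\prod_i\big(\mathbb Ee^{T|Z_i|}\big)^{1/d}\le2e^{\bar\Delta}<6.$$
A union bound over the contexts concludes the proof. ∎

### 3.3 Examples

Let $d\ge2$.

**Example 1 (Discrete measures).** Suppose each context has finite support with at least two points. Suppose also that no difference of two distinct tokens in one context is parallel to such a difference in another. This holds almost surely when the tokens have a joint density. Then the hulls are independent.

*Proof.* Take an edge $[y,y']$ of the $j$-th convex hull. The vectors exposing this edge form a nonempty relatively open subset of $(y-y')^\perp$, on which $g_j^\infty$ is not differentiable. The other support functions are differentiable outside finitely many different hyperplanes, which cannot cover that subset. So $g_j^\infty$ has coefficient zero in any combination that is linear. ∎

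**Example 2 (Measures with densities).** Suppose the supports are ellipsoids with positive definite, pairwise non-proportional shape matrices $M_j$. Then the hulls are independent, whatever the centers and densities.

*Proof.* The even part of a relation is $\sum_jc_j\sqrt{q^\top M_jq}=0$. Choose linearly independent $u,v$ such that the numbers $R_j^2=u^\top M_ju/v^\top M_jv$ are distinct. Along $q=u+tv$, the $j$-th quadratic form has two nonreal roots of modulus $R_j$. The Taylor series of the square roots therefore have distinct finite radii of convergence, which forces $c=0$. ∎

## 4 Necessary and sufficient condition for global convergence

### 4.1 Initialization and convergence theorem

Fix a *seed* $\zeta=(\theta_*,q_*,\tau)\in\Theta\times\mathbb R^d\times\mathbb R$, for instance a standard Gaussian vector, and a *gain* $\kappa\ge1$. Divide $[0,1]$ into consecutive quarters $I_1,\dots,I_4$. Let $\bar\pi$ be the uniform law on the unit ball of pairs $(Q,q)$. Define
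$$\rho_0^{\kappa,\zeta}(\cdot|s)=\begin{cases}
\delta_{\theta_*},&s\in I_1,\\
\frac12\delta_{(0,\,0,\,-8\kappa(1-\tau)I)}+\frac12\delta_{(0,\,q_*,\,-8\kappa\tau I)},&s\in I_2,\\
\bar\pi\otimes\delta_{V=0},&s\in I_3,\\
\frac12\delta_{(0,\,0,\,8\kappa(1-\tau)I)}+\frac12\delta_{(0,\,q_*,\,8\kappa\tau I)},&s\in I_4.
\end{cases}$$
This family does not depend on the data or on $N$.

To compute its forward pass, put
$$f(\Lambda)=(1-\tau)m(\Lambda,0)+\tau m(\Lambda,q_*),$$
and let $a(s)$ take the values $0,-4\kappa,0,4\kappa$ on the four quarters. For $s\ge1/4$, the forward equation is $\dot\Lambda=a(s)f(\Lambda)$. Write $\Lambda_*=\Lambda(1/4)$ and $u=\Lambda_*-f(\Lambda_*)$. By (3), we have $f(u)=0$ and
$$\Lambda(s)=u+e^{\int_0^sa}f(\Lambda_*)\qquad(s\ge1/4).$$
In particular $\Lambda(1)=\Lambda_*$, so the initial risk $L_0=\mathcal L(\rho_0^{\kappa,\zeta})$ does not depend on $\kappa$. The last quarter undoes the translation made in the second. It also multiplies by $e^\kappa$ any change of $f$ made in the third.

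**Theorem 2.** *Let $d,N\ge1$, let $\mu^1,\dots,\mu^N\in\mathcal P_c(\mathbb R^d)$, and let $x^1,\dots,x^N\in\mathbb R^d$. The following are equivalent.*

*(a) The contexts are pairwise distinct and none is a Dirac mass.*

*(b) For almost every seed, there are $\kappa_0,c>0$ such that, for every choice of losses and every*
$$\kappa\ge\max\{\kappa_0,\,2\log(1+L_0)\},$$
*the gradient flow from $\rho_0^{\kappa,\zeta}$ converges at rate $ce^{2\kappa}$.*

*(c) For all targets $y^1,\dots,y^N\in\mathbb R^d$, some $\rho\in\mathcal P_2^{\rm Leb}$ satisfies $\Lambda^j(1,x^j)=y^j$ for every $j$.*

The proof uses a finite-dimensional limiting kernel. Let $P^j=Df^j(u^j)$. By (3), this is a projection of $C^0(S^j,\mathbb R^d)$ onto the constants. For $p\in(\mathbb R^d)^N$, define the matrix $T_{Q,q}p$ by
$$\langle T_{Q,q}p,V'\rangle=\frac1N\sum_j\Big\langle p^j,\ P^j\big[V'm^j(u^j,Qu^j(\cdot)+q)\big]\Big\rangle,\tag{8}$$
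and set
$$\sigma(\zeta)^2=\min_{|p|_N=1}\int|T_{Q,q}p|^2\,d\bar\pi(Q,q).$$
These objects depend on neither the gain nor the losses. The next lemma is proved in Appendix A.2.

**Lemma 4.** *There are $C,\kappa_1$, depending only on $d,B,\zeta$, such that for $\kappa\ge\kappa_1$ every $e^{-2\kappa/3}$-displacement of $\rho_0^{\kappa,\zeta}$ satisfies*
$$\|\nabla\mathcal L[\rho]\|_{L^2(\rho)}\ge\tfrac12e^\kappa\big(\sigma(\zeta)-C\kappa^3e^{-\kappa/3}\big)|p|_N,\qquad\|\nabla\mathcal L[\rho]\|_{L^\infty(\rho)}\le C\kappa e^\kappa|p|_N.$$

*Proof of Theorem 2.* **(a) ⇒ (b).** Proposition 2 below shows that $\sigma=\sigma(\zeta)>0$ for almost every seed. For large $\kappa$, Lemma 4 gives the two gradient bounds of Lemma 1 with
$$\omega\equiv\sigma e^\kappa/4,\qquad b=C\kappa e^\kappa,\qquad\eta=e^{-2\kappa/3}.$$
Here $R=\sqrt{2L_0}/\omega$. Since $L_0\le e^{\kappa/2}$,
$$\frac{bR}\omega\le16\sqrt2\,C\sigma^{-2}\kappa e^{-3\kappa/4}.$$
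This is less than $\eta$ once $\kappa$ exceeds a threshold independent of the losses. Lemma 1 gives (b) with $c=\sigma^2/8$.

**(b) ⇒ (c).** Use quadratic losses and take the limit of the flow.

**(c) ⇒ (a).** If $\mu^i=\mu^j$ with $i\ne j$, both queries are transported by the same injective map. Equal queries cannot reach distinct targets, and distinct queries cannot reach equal targets.

If $\mu^j=\delta_y$, the context token follows the linear equation $\dot y=A(s)y$, and the query has the same velocity. The output is $x^j-y+\Phi(0)y$, with $\Phi(0)$ invertible. It always equals $x^j$ if $y=0$, and it never equals $x^j-y$ otherwise. ∎

### 4.2 Conditioning of the limiting kernel

**Proposition 2.** *Under (a), $\sigma(\zeta)>0$ for almost every $\zeta$.*

*Proof.* By Lemma 5 below, for almost every $\theta_*$ the measures $\nu^j=(\Lambda_*^j)_\#\mu^j$ are not Dirac masses, and no two are translates of each other. Fix such a $\theta_*$.

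The analytic functions $b_j(q_*)=\nabla g_{\nu^j}(q_*)-\nabla g_{\nu^j}(0)$ are pairwise different. Indeed, $b_i\equiv b_j$ would make $g_{\nu^i}-g_{\nu^j}$ linear, so the measures would be translates. Their values are therefore pairwise distinct for almost every $q_*$. Fix such a $q_*$.

The measure $\bar\nu^j=u^j_\#\mu^j$ is obtained by centering $\nu^j$ and translating it by $-\tau b_j(q_*)$. These measures have disjoint supports for large $\tau$. Moreover, $u^j$ and $P^j=Df^j(\Lambda_*^j)$ are affine in $\tau$, and $\bar\pi$ has compact support. The determinant of the quadratic form defining $\sigma^2$ is therefore analytic in $\tau$. By Fubini's theorem, it suffices to prove $\sigma>0$ when the supports are disjoint.

Suppose that $T_{Q,q}p=0$ for $\bar\pi$-almost every $(Q,q)$. By analyticity, this holds for all $(Q,q)$. By (1) and (3), the functional $h\mapsto\langle p^j,P^jh\rangle$ is a vector measure carried by $\operatorname{Supp}\mu^j$, with total mass $p^j$. Let $\mathfrak n^j$ be its pushforward by $u^j$.

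Choose a unit vector $e$ such that $\langle e,\cdot\rangle$ is nonconstant on every $\operatorname{Supp}\bar\nu^j$, and put $\gamma_j(t)=g_{\bar\nu^j}(te)$. Then $\gamma_j''$ is positive, and it is integrable because $\gamma_j'$ is bounded. Taking $Q=ec^\top$, $q=te$ and $V'=ve^\top$ in (8), with $v$ arbitrary, gives
$$\sum_j\int\gamma_j'(t+\langle c,x\rangle)\,d\mathfrak n^j(x)=0\qquad(t\in\mathbb R,\ c\in\mathbb R^d).$$
Differentiate in $t$ and take the Fourier transform:
$$\sum_j\widehat{\gamma_j''}(k)\int e^{\mathrm ik\langle c,x\rangle}\,d\mathfrak n^j(x)=0.$$
Fix $k\ne0$ small enough that every $\widehat{\gamma_j''}(k)$ is nonzero. Since $c$ is arbitrary, uniqueness of Fourier transforms gives $\sum_j\widehat{\gamma_j''}(k)\,\mathfrak n^j=0$. The supports are disjoint, so each $\mathfrak n^j$ vanishes, and so does its mass $p^j$. ∎

**Lemma 5.** *Under (a), for almost every $\theta_*$ no $\nu^j$ is a Dirac mass and no two of them are translates.*

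*Proof.* The first assertion follows from injectivity of the flow.

The map $(\theta,\Lambda)\mapsto\mathcal A_\theta(\Lambda)$ is real analytic, since it is built from bounded multilinear maps, exponentiation and inversion of positive functions. By analytic dependence of ODE solutions on parameters, every central moment of $\nu^j$ is analytic in $\theta_*$. For each pair $i\ne j$, it thus suffices to find one $\theta_*$ at which some central moment differs.

If $\mu^i$ and $\mu^j$ are not translates, take $\theta_*=0$. This works because compactly supported measures are determined by their moments.

Otherwise $\mu^j$ is the translate of $\mu^i$ by some $v\ne0$. Choose a unit vector $e$ with $\langle e,v\rangle\ne0$ such that $Z=\langle e,Y\rangle$ is nonconstant for $Y\sim\mu^i$. Put
$$\gamma(t)=g_i(te),\qquad\chi(t)=\operatorname{Cov}\big(Z,\gamma'(Z+t)\big).$$
Take $\theta_*=(ee^\top,te,\varepsilon I)$. At $\varepsilon=0$, the derivatives in $\varepsilon$ of the variances of $\nu^i$ and $\nu^j$ in direction $e$ are, respectively,
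$$\tfrac12\chi(t)\qquad\text{and}\qquad\tfrac12\chi(t+\langle e,v\rangle).$$
The function $\gamma'$ is bounded and strictly increasing. Hence $\chi$ is positive and tends to zero at $+\infty$, so it is not periodic. The two derivatives differ for some $t$, and the variances then differ for small $\varepsilon\ne0$. ∎

**Remark 2.** Weak independence implies (a), but the converse fails. Distinct translates of a non-Dirac measure satisfy (a). So does a triple $\mu^1,\mu^2,\mu^1*\mu^2$ with distinct non-Dirac factors. Neither family is weakly independent.

**Remark 3.** On $I_3$, the proof uses only that the depth average of the initial head law is $\bar\pi\otimes\delta_{V=0}$. A single head depending measurably on $s$ can have this average. Theorem 2 therefore also holds with two heads per layer.

## 5 Conclusion

For the model of [2], a suitable initialization scale removes the need for a small initial risk. Whenever the architecture can fit all targets on given inputs, gradient flow does so from the family of Section 4.

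Several limitations remain. Theorem 2 uses a structured initialization and operates in a lazy regime. Theorem 1 lets the value matrices move far, but the bias scale required by its proof is very large. We have not treated the unconditioned Gaussian bias law at infinite width, where a small fraction of heads is never sharp. We also do not know whether a single initialization can work for all targets at once.

## A Proofs of the gradient estimates

Both proofs use the same perturbation bound. Suppose a propagator on a subinterval of $[0,1]$ satisfies $\|U_0(s',s)\|\le C_0w(s')/w(s)$ for a positive function $w$. If the generators of $U$ and $U_0$ differ by at most $\delta$ in operator norm, then
$$\|U(s',s)-U_0(s',s)\|\le C_0(e^{C_0\delta}-1)\frac{w(s')}{w(s)}.\tag{9}$$
Indeed, the $n$-th term of the iterated Duhamel formula is bounded by $C_0^{n+1}\delta^nw(s')/(n!\,w(s))$.

### A.1 Proof of Lemma 2

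Constants depend only on $B,K,\eta$, and $r$ is large in terms of these. Fix a sample $j$ and a head $\theta=(Q,q,V)$ with initial bias $q_0$. We have $|Q|,|V|\le K+\eta$ and $\|\Lambda(s)\|\le Be^{K+\eta}$. All the vectors $\xi_x$ therefore lie in a ball $\mathcal B$ of radius $C$ around $q_0$.

**Step 1: concentration survives a small deformation.** Suppose that
$$\operatorname{Lip}(\Lambda-\mathrm{Id})\le r^{-15/8}.\tag{10}$$
By sharpness, some $y_*\in\operatorname{Supp}\mu$ satisfies $\int e^{r|y-y_*|}d\mu_{q_0}(y)\le6$. In particular, $|\nabla g(q_0)-y_*|\le C/r$.

For $\xi\in\mathcal B$, the measure defining $\mathbb E_\xi$ is proportional to $e^\psi\mu_{q_0}$, where
$$\psi(y)=\langle\xi-q_0,y\rangle+\langle\xi,\Lambda(y)-y\rangle+\text{const},\qquad\psi(y_*)=0.$$
We have $\operatorname{Lip}\psi\le C+Cr^{11/4-15/8}\le r/2$. Jensen's inequality gives $\int e^\psi d\mu_{q_0}\ge6^{-1/2}$. It follows that $\mathbb E_\xi e^{r|y-y_*|/2}\le6^{3/2}$, and hence
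$$\mathbb E_\xi|y-y_*|^k\le Cr^{-k}\qquad(k=1,2,3).$$
A joint central moment of $k=2$ or $3$ Lipschitz functions is therefore at most $Cr^{-k}$ times the product of their Lipschitz constants.

Differentiation in $\xi$ turns an expectation into a covariance with $\Lambda$, and a covariance into a third central moment. Put $z=\Lambda(x^j)-x^j$. Using (1), (10) and $|\xi|\le Cr^{11/4}$, we obtain on $\mathcal B$
$$|m-z-\nabla g(q_0)|\le Cr^{-1},\qquad\|\Sigma\|\le Cr^{-2},\qquad\|D_\xi\Sigma\|\le Cr^{-3},\tag{11}$$
and, for Lipschitz $h$,
$$|D_\Lambda m\,h-h(x^j)|\le Cr^{3/4}\operatorname{Lip}h,\qquad\|D_\xi(D_\Lambda m\,h)\|\le Cr^{-1/4}\operatorname{Lip}h.\tag{12}$$

**Step 2: the deformation stays small.** The token velocity field is Lipschitz uniformly in $s$, so $s\mapsto\operatorname{Lip}(\Lambda(s)-\mathrm{Id})$ is continuous. While (10) holds, (2) and (11) give $\operatorname{Lip}\mathcal A_\theta(\Lambda(s))\le Cr^{-2}$ for almost every head. Integrating in depth,
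$$\operatorname{Lip}(\Lambda(s)-\mathrm{Id})\le Cr^{-2}<r^{-15/8}.$$
By continuity, (10) holds on all of $[0,1]$.

**Step 3: the linearized flow.** Use the norm $\|h\|_*=\|h\|+r\operatorname{Lip}h$. The map $x\mapsto\xi_x$ is $C$-Lipschitz and takes values in the convex set $\mathcal B$. By (2), (11) and (12), the error $Eh=D_\Lambda\mathcal A_\theta(\Lambda)h-Vh(x^j)$ satisfies
$$\|Eh\|\le Cr^{3/4}\operatorname{Lip}h+Cr^{-2}\|h\|,\qquad\operatorname{Lip}(Eh)\le Cr^{-1/4}\operatorname{Lip}h+Cr^{-3}\|h\|.$$
Thus $\|Eh\|_*\le Cr^{-1/4}\|h\|_*$. Likewise, (2) and (11) give
$$\big\|D_\theta\mathcal A_\theta(\Lambda)\theta'-V'(z+\nabla g(q_0))\big\|_*\le Cr^{-1}|\theta'|.\tag{13}$$

Let $U_0$ be the propagator generated by $h\mapsto A(s)h(x^j)$. It is bounded for $\|\cdot\|_*$ uniformly in $r$, and $U_0(1,s)c=\Phi(s)c$ for constants $c$. The norm $\|\cdot\|_*$ of an integral is at most the integral of the norms, so (9) applies with $w=1$. It gives
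$$\|(U-U_0)(1,s)h\|_*\le Cr^{-1/4}\|h\|_*.$$
Together with (13), this yields
$$\Big|\big[U(1,s)D_\theta\mathcal A_\theta(\Lambda(s))\theta'\big](x^j)-\Phi(s)V'\big(z^j(s)+\nabla g_j(q_0)\big)\Big|\le Cr^{-1/4}|\theta'|.$$
Substituting in (5) proves the lemma. ∎

### A.2 Proof of Lemma 4

Constants depend only on $d,B,\zeta$, and $\kappa$ is large in terms of these. Put
$$\eta=e^{-2\kappa/3},\qquad\varepsilon=\kappa^2e^{-\kappa/3},\qquad w(s)=\exp\int_0^s\max(a,0).$$
Then $w=1$ on $[0,3/4]$ and $w(1)=e^\kappa$. Fix a sample, and let $\Lambda(s)$ be its flow-map for the displaced parameters. The objects $\Lambda_*,u,f,P$ remain those of the initialization.

On $I_1$, the parameters are bounded independently of $\kappa$. The flow-map, its propagator and $D_\theta\mathcal A$ are therefore bounded there, and Grönwall's lemma gives $\|\Lambda(1/4)-\Lambda_*\|\le C\eta$.

**Step 1: the perturbed velocity.** For $s\ge1/4$, write
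$$\int\mathcal A_\theta(\Lambda)\,d\rho(\theta|s)=a(s)f(\Lambda)+\mathcal R_s(\Lambda).$$
Consider the open set
$$\mathcal G=\{\Lambda:\ \operatorname{dist}(\Lambda-u,\mathbb R^d)<1,\ \eta\|\Lambda\|<1\}.$$
Its elements have bounded oscillation. By (1) and (3), on $\mathcal G$ we have $\|\Sigma\|\le C$ and $\|D_\Lambda m\|\le C(1+|\xi|)$. The second derivatives of $m$ are also bounded there when $\xi$ is bounded. We claim that
$$\|\mathcal R_s(\Lambda)\|+\|D\mathcal R_s(\Lambda)\|\le C\kappa\eta(1+\|\Lambda\|)\qquad(\Lambda\in\mathcal G).\tag{14}$$

On $I_2\cup I_4$, a head starts at some $(0,q_0,V_0)$ with $|V_0|\le C\kappa$. After displacement, $|Q|\le\eta$, $|V-V_0|\le\eta$ and $|\xi_x-q_0|\le\eta(1+\|\Lambda\|)\le2$. The mean value inequality in (2) gives (14). On $I_3$, we have $|V|\le\eta$, $|Q|\le2$ and $|\xi_x|\le C(1+\|\Lambda\|)$, so (2) gives (14) directly.

**Step 2: the forward pass.** Put $z(s)=f(\Lambda(s))$. While $\Lambda(s)\in\mathcal G$, equivariance gives
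$$\|\Lambda\|\le|z|+C,\qquad\dot z=az+Df(\Lambda)\mathcal R_s(\Lambda).$$
Hence $\frac d{ds}|z|\le(a+C\kappa\eta)|z|+C\kappa\eta$. Since $\kappa\eta\le1$ and $\exp\int_{s'}^sa\le w(s)$ for $s'\le s$, Grönwall's lemma gives
$$|z(s)|\le C\big(e^{\int_0^sa}+\kappa\eta\,w(s)\big).\tag{15}$$
As $\int_0^sa\le0$, it follows that
$$1+\|\Lambda(s)\|\le C\min\{w(s),\ \kappa e^{\kappa/3}\}.\tag{16}$$

Along the trajectory, the right side of (14) is thus at most $C\varepsilon$. The term $af(\Lambda)$ is a constant map, so
$$\operatorname{dist}(\Lambda(s)-u,\mathbb R^d)\le C\varepsilon,\qquad\eta\|\Lambda(s)\|\le C\varepsilon.\tag{17}$$
For large $\kappa$, the trajectory therefore stays in $\mathcal G$, and these estimates hold up to $s=1$.

On $I_3$, (15) gives $|z|\le C\varepsilon$. Combining this with (17) and $f(u)=0$, we obtain
$$\|\Lambda(s)-u\|\le C\varepsilon\qquad(s\in I_3).\tag{18}$$

**Step 3: the propagator.** The differential $Df$ is translation invariant, so (17) gives $\|Df(\Lambda(s))-P\|\le C\varepsilon$. On $[1/4,1]$, the generator of $U$ therefore differs from $a(s)P$ by at most $C\kappa\varepsilon$. Since $P^2=P$, the propagator of $aP$ is
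$$U_0(s',s)=I-P+e^{\int_s^{s'}a}P,$$
and its norm is at most $Cw(s')/w(s)$. By (9), and the bound on $I_1$,
$$\|U(1,s)\|\le\frac{Ce^\kappa}{w(s)}\quad(0\le s\le1),\qquad\|e^{-\kappa}U(1,s)-P\|\le C\kappa\varepsilon\quad(s\in I_3).\tag{19}$$

**Step 4: the gradient.** By (2) and (16), $\|D_\theta\mathcal A_\theta(\Lambda(s))\|\le C\kappa w(s)$. Together with (5) and the first bound in (19), this proves the $L^\infty$ estimate.

For a head in $I_3$ that starts at $(Q_0,q_0,0)$ and is displaced to $\theta$, equations (2), (5), (18) and (19) give
$$\big|e^{-\kappa}\nabla_V\mathcal L[\rho](s,\theta)-T_{Q_0,q_0}p\big|\le C\kappa\varepsilon|p|_N.$$
The interval $I_3$ has length $1/4$, and $(Q_0,q_0)$ has law $\bar\pi$ on it. The triangle inequality in $L^2$ yields
$$\|\nabla\mathcal L[\rho]\|_{L^2(\rho)}\ge\tfrac12e^\kappa\big(\sigma(\zeta)-C\kappa\varepsilon\big)|p|_N,$$
which is the required lower bound. ∎
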